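# Nearly Optimal Simple Policies for Controlled Markov Chains with Constraints

Claude

*Autonomous unpublished manuscript*

The time-average reward of a controlled Markov chain with finitely many states and actions is maximized over the simple (non-randomized stationary) policies, subject to $m$ time-average cost constraints. This problem is NP-hard. It is assumed that each simple policy has one recurrent class, that rewards and costs lie in $[0,1]$, and that their relative values have span at most $H$; discounted and finite-horizon problems are special cases. If some simple policy is feasible, a randomized algorithm finds a simple policy that earns at least as much as the best feasible one and exceeds no limit by more than $\varepsilon$. For fixed $H$ and $\varepsilon$, the running time is polynomial when either $m$ or the number $|A|$ of actions is bounded, and is quasi-polynomial in general. A single constraint can instead be met exactly, at a loss of $\varepsilon$ in reward. The proof rests on a concentration inequality for the policy obtained by freezing, at each state, the last action drawn there by a randomized policy. For bounded mixing time, the exponent of $|A|$ in the running time is $\varepsilon^{-2}\log 2m$, up to powers of $\log(2/\varepsilon)$. Under the gap exponential time hypothesis, this exponent is optimal up to such factors.

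## I. INTRODUCTION

The controller of a communication network or production line must commonly optimize one long-run average while holding others, such as delay or power, below given limits. For Markov models, the solution generally calls for randomization. Beutler and Ross [5] showed that, under an accessibility hypothesis and one strictly feasible constraint, it is optimal to let a biased coin decide at each epoch between two simple policies. With $m$ constraints, randomization at $m$ states suffices [24], and linear programming finds the solution [2]. The resulting trade-off surface is described in [19].

Often, however, the controller has to be a fixed table with one action for each state, because its decisions must be reproducible or easy to audit. Beutler and Ross already asked when a simple policy is optimal and how an optimal policy can be determined. When no simple policy is optimal, one still wants the best table. The Lagrangian method does not supply it: the one state at which the coin is needed may be visited very often, and the best table may be quite different from either policy in the mixture.

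Finding the best feasible simple policy is NP-hard [11, 6], and the general exact methods use integer programming [10, 8]. The closest positive results are those of McMahan [21, 22]. He gives approximation schemes for finite-horizon problems with a bounded number of constraints, but his deterministic policies depend on the history. Khonji [18] treats finite-horizon models whose transitions have a local structure, and Peng [23] studies rounding under a sparsity budget. Simple policies lose nothing in atomless discounted models [12], but this does not apply to a finite chain. To our knowledge, no approximation scheme for simple policies has been available for general transition laws, even with one constraint and a fixed discount factor.

Here we give such a scheme. We assume finite state and action spaces, one recurrent class, and a bound $H$ on the relative values. For fixed $H$ and additive error $\varepsilon$, the running time is $|A|^{O(\log 2m)}$ times a polynomial of absolute degree. With boundedly many actions, the time is therefore polynomial for an *arbitrary number of constraints*. Moreover, any one criterion can be exempted from the error. In the one-constraint problem of [5], the limit is thus respected exactly.

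The paper is organized as follows. The rest of this section states the problem. Section II gives the hypotheses and represents a stationary policy as an average of simple ones. Section III proves that this representation is concentrated when no small set of randomizing states is visited often. Section IV reduces the general problem to that situation and contains the main theorem. Section V shows what goes wrong under weaker hypotheses or stronger demands.

Let $S=\{0,1,\dots,N\}$ be the state space, $A$ a finite action space with $|A|\ge2$, and $P_{xy}(a)$ the transition probabilities. The state and action at epoch $t$ are $X_t$ and $A_t$. A *stationary policy* $f\in\mathbf F$ chooses action $a$ at state $x$ with probability $f(a\mid x)$. It *randomizes* at $x$ if two of these probabilities are positive. A *simple policy* $g\in\mathbf G$ randomizes nowhere, and is identified with a map $g:S\to A$.

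We write $P(f)$ for the transition matrix under $f$. For a cost $D(x,a)$, we write $D(f)$ for the vector with entries $\sum_a f(a\mid x)D(x,a)$. The *average cost* is

$$K(f)=\lim_{T\to\infty}T^{-1}E_f\sum_{t<T}D(X_t,A_t).\tag{1.1}$$

Under our hypotheses it does not depend on the initial state. The average of a cost $D_i$ is $K_i$, and the average of a reward $C$ is $R$. The problem is to approach

$$R^*=\max\{R(g):g\in\mathbf G,\ K_i(g)\le\alpha_i\text{ for }i=1,\dots,m\},\tag{1.2}$$

where $m\ge1$. We address four questions.

*Question 1.1.* When can a stationary policy be replaced by a simple policy with nearly the same averages?

*Question 1.2.* When it cannot, can (1.2) still be approximated in polynomial time?

*Question 1.3.* Can a limit be respected exactly?

*Question 1.4.* Which of the restrictions in the answers are necessary?

Throughout, $0<\varepsilon\le1$, and logarithms are natural unless marked otherwise. In statements about algorithms, all data are rational and listed explicitly, and "poly" denotes a polynomial of absolute degree in the length of the input. Algorithms may make random choices with rational probabilities.

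## II. PRELIMINARIES

The following is assumed throughout. It is implied by the accessibility hypothesis of [5].

**HYPOTHESIS 2.1.** *For every $g\in\mathbf G$, the matrix $P(g)$ has one recurrent class.*

The same then holds for every $f\in\mathbf F$, since a set closed under $P(f)$ is closed under any simple policy whose actions have positive probability under $f$. Hence $P(f)$ has a unique stationary distribution $\pi_f$, and $K(f)=\pi_fD(f)$. If $e$ denotes the vector of ones, the equation

$$K(f)e+h(f)=D(f)+P(f)h(f)\tag{2.1}$$

determines the vector $h(f)$ of *relative values*, once its component at state $0$ is set to zero. The *span* of a vector is its largest entry minus its smallest.

Our quantitative assumption concerns a given cost or reward.

**HYPOTHESIS 2.2.** *The function $D$ takes values in $[0,1]$, and $h(g)$ has span at most $H$ for every $g\in\mathbf G$. Here $H$ is a positive integer.*

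Better bounds hold under a stronger assumption.

**HYPOTHESIS 2.3.** *There is a positive integer $\tau$ such that, for every $g\in\mathbf G$, any two rows of $P(g)^\tau$ are at total variation distance at most $1/2$.*

In that case $P(g)^tD(g)$ has span at most $2^{-\lfloor t/\tau\rfloor}$ for every $D$ with values in $[0,1]$. Up to a constant vector, $h(g)=\sum_t[P(g)^tD(g)-K(g)e]$. Hypothesis 2.2 therefore holds with $H=2\tau$, and we use this value whenever Hypothesis 2.3 is in force.

*Remark 2.4.* Three familiar settings are covered, for costs in $[0,1]$.

(a) Suppose the mean time to reach state $0$ is at most $H$, from every state and under every simple policy; this is the quantity bounded in [5, Theorem 2.5]. The relative value at $x$ is the expected sum of $D-K$ until $0$ is reached. It lies in $[-KH,(1-K)H]$, so Hypothesis 2.2 holds.

(b) For a discount factor $\beta<1$ and an initial law $\nu$, the normalized cost $(1-\beta)E\sum_t\beta^tD(X_t,A_t)$ of a stationary policy is its average cost under the transitions $\beta P_{xy}(a)+(1-\beta)\nu(y)$. These satisfy Hypotheses 2.1 and 2.3 with $\tau=\lceil1/(1-\beta)\rceil$, whatever $P$ may be.

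(c) For a horizon $T$, adjoin the epoch to the state, and restart from the initial law after $T$ steps. Simple policies are then the deterministic Markov policies, and $K$ is the expected total cost divided by $T$. Hypothesis 2.1 holds, and the argument in (a) gives $H=T$.

We now represent a stationary policy by simple ones. Such *splittings* are studied in [13]. We need a particular one, which comes from the multilinearity of the determinants in Cramer's rule, a device also used in [4]. Its useful feature is that it is preserved by conditioning.

Let $M(f)$ be the matrix $I-P(f)$ with column $0$ replaced by $e$, and let $Z(f)=\det M(f)$. Define

$$\mu_f(g)=\frac{Z(g)}{Z(f)}\prod_{x\in S}f(g(x)\mid x),\qquad g\in\mathbf G.\tag{2.2}$$

A *cylinder on* $W\subseteq S$ is a set $\Gamma\subseteq\mathbf G$ obtained by prescribing one action at each state of $W$. We let $f^\Gamma$ be the policy that uses the prescribed actions on $W$ and agrees with $f$ elsewhere.

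**LEMMA 2.5.** *For every $f\in\mathbf F$, we have $Z(f)>0$, and $\mu_f$ is a probability distribution. For every real cost $D$,*

$$K(f)=\sum_g\mu_f(g)K(g),\qquad h(f)=\sum_g\mu_f(g)h(g).\tag{2.3}$$

*If $\Gamma$ is a cylinder of positive probability, then*

$$\mu_f(\,\cdot\mid\Gamma)=\mu_{f^\Gamma}.\tag{2.4}$$

*A sample from $\mu_f$ can be drawn in polynomial time.*

*Proof.* Equation (2.1) reads $M(f)u=D(f)$, where $u_0=K(f)$ and $u_1,\dots,u_N$ are the relative values. If $M(f)u=0$, multiplication by $\pi_f$ gives $u_0=0$. The vector $(0,u_1,\dots,u_N)$ is then fixed by $P(f)$, hence constant, hence zero. So $Z(f)\ne0$.

Let $Z_x(f)$ be the minor of $I-P(f)$ with row and column $x$ deleted. It is non-negative, because for a substochastic matrix $Q$ the function $\det(I-sQ)$ has no zero on $0\le s<1$. The rows of $I-P(f)$ sum to zero, so all cofactors in any one row are equal. Expansion along column $0$ now gives

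$$Z(f)=\sum_xZ_x(f)>0.\tag{2.5}$$

Row $x$ of the augmented matrix $[M(f),D(f)]$ is the average, with weights $f(a\mid x)$, of the rows belonging to the individual actions. Both $Z(f)$ and the Cramer numerators $Z(f)u_j$ are multilinear in these rows. Expanding $Z(f)$ shows that $\mu_f$ has total mass one, and expanding the numerators gives (2.3).

If $\Gamma$ prescribes $a_x$ at each $x\in W$, the expansion of $Z(f^\Gamma)$ gives

$$\mu_f(\Gamma)=\frac{Z(f^\Gamma)}{Z(f)}\prod_{x\in W}f(a_x\mid x).\tag{2.6}$$

Division of (2.2) by (2.6) proves (2.4). Formula (2.6) also allows $g(0),g(1),\dots,g(N)$ to be drawn in succession. ∎

**LEMMA 2.6.** *Let $D$ satisfy Hypothesis 2.2. If $f,f'\in\mathbf F$ agree outside a set $W$, then*

$$|K(f)-K(f')|\le(1+H)\,\pi_f(W).\tag{2.7}$$

*Proof.* By (2.3), the span of $h(f')$ is at most $H$. Multiply equation (2.1) for $f'$ by $\pi_f$, and use $\pi_fP(f)=\pi_f$. This gives

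$$K(f)-K(f')=\pi_f\big[D(f)-D(f')+(P(f)-P(f'))h(f')\big].$$

The vector in brackets vanishes outside $W$, and its entries are at most $1+H$ in absolute value. ∎

The right side of (2.7) involves only the stationary distribution of $f$. This matters because $f'$ may visit $W$ much more often.

Finally, an average cost can be estimated with small bias from a short path. Put

$$L(\varepsilon)=\lceil8H/\varepsilon\rceil,\tag{2.8}$$

except that under Hypothesis 2.3 we put

$$L(\varepsilon)=1+\tau\lceil\log_2(8/\varepsilon)\rceil.\tag{2.9}$$

**LEMMA 2.7.** *Let $D$ satisfy Hypothesis 2.2, and start the chain at $0$. There is a function $\xi$ of the first $L(\varepsilon)$ states and actions, with values in $[0,1]$, such that*

$$|E_g\xi-K(g)|\le\varepsilon/8\qquad\text{for all }g\in\mathbf G.\tag{2.10}$$

*Proof.* Write $L=L(\varepsilon)$. In case (2.8), take the mean of the first $L$ costs. Summing (2.1) along the path shows that the bias is at most $H/L$. In case (2.9), take $\xi=D(X_{L-1},A_{L-1})$. The bias is at most the span of $P(g)^{L-1}D(g)$, which is at most $\varepsilon/8$. ∎

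## III. FREEZING A RANDOMIZED POLICY

The obvious way to remove the coin from a policy is to toss it once at each state, independently, and keep the outcomes. This fails even when every state is rarely visited. Suppose that at each state, action $0$ earns nothing and moves the chain to a uniformly chosen state. Action $1$ earns one unit, and with equal probabilities either stays put or makes the same uniform move. A fair coin tossed at every epoch earns $1/2$. If it is tossed once per state, the states assigned action $1$ are occupied twice as long as the others, and the reward tends to $2/3$ as $N\to\infty$.

The determinant in (2.2) removes this bias. It has a direct interpretation, which explains the term *freezing* but is not needed in the later proofs.

**PROPOSITION 3.1.** *Suppose $P(f)$ is irreducible, and let $(X_t,A_t)_{t\le0}$ be the stationary process under $f$. Let $g(x)$ be the action taken at the last visit to $x$. Then $g$ has distribution $\mu_f$.*

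*Proof.* The last exits from the states $x\ne X_0$ form a spanning tree directed toward $X_0$. By [3], the probability of any rooted tree is proportional to its weight, which is the product of $P_{xy}(f)$ over its edges. By the matrix-tree theorem, the trees rooted at $x$ have total weight $Z_x(f)$. The normalizing constant is therefore $Z(f)$, by (2.5).

Given the states $(X_t)_{t\le0}$, the actions are independent. The action on a transition from $x$ to $y$ equals $a$ with probability $f(a\mid x)P_{xy}(a)/P_{xy}(f)$, and $A_0$ has law $f(\cdot\mid X_0)$. Hence a given tree and a given $g$ occur together with probability

$$Z(f)^{-1}\prod_xf(g(x)\mid x)\prod_{\text{edges }(x,y)}P_{xy}(g).$$

Summation over the rooted trees yields (2.2). ∎

By (2.3), freezing preserves every average cost in the mean. To meet many constraints with a single $g$, we need concentration as well. The relevant quantity is

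$$\kappa_n(f)=\max\{\pi_f(W):|W|\le n,\ f\text{ randomizes at every }x\in W\}.\tag{3.1}$$

States at which $f$ does not randomize do not enter (3.1), however often they are visited.

**THEOREM 3.2.** *Let $D$ satisfy Hypothesis 2.2, let $L=L(\varepsilon)$, and let $k$ be a positive integer. If*

$$(1+H)\,\kappa_{kL}(f)\le\varepsilon/4,\tag{3.2}$$

*then*

$$\mu_f\{g:K(g)>K(f)+\varepsilon\}\le e^{-k\varepsilon/4}.\tag{3.3}$$

*Proof.* Write $\mathbb E$ for expectation with respect to $\mu_f$. Let $\mathcal C_n$ be the set of non-negative linear combinations of indicators of cylinders on at most $n$ states. The product of a member of $\mathcal C_n$ and a member of $\mathcal C_{n'}$ belongs to $\mathcal C_{n+n'}$.

Let $\Gamma$ be a cylinder of positive probability on at most $kL$ states. By (2.3) and (2.4), $\mathbb E[K(g)\mid\Gamma]=K(f^\Gamma)$. The policies $f^\Gamma$ and $f$ differ on at most $kL$ states, and $f$ randomizes at each of them. Lemma 2.6 and (3.2) give $K(f^\Gamma)-K(f)\le\varepsilon/4$. Taking non-negative combinations, we obtain

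$$\mathbb E\big[\psi(g)\,(K(g)-K(f))\big]\le\frac\varepsilon4\,\mathbb E\psi(g)\qquad\text{for all }\psi\in\mathcal C_{kL}.\tag{3.4}$$

With $\xi$ as in Lemma 2.7, define

$$\varphi(g)=E_g[1+\xi-K(f)].\tag{3.5}$$

The quantity in brackets is non-negative. The probability under $g$ of a path $(x_t,a_t)_{t<L}$ starting at $0$ is

$$\prod_{t<L-1}P_{x_tx_{t+1}}(a_t)\ \prod_{t<L}\mathbf 1\{g(x_t)=a_t\}.$$

The first product does not depend on $g$. The second is either identically zero or the indicator of a cylinder on at most $L$ states. Thus $\varphi\in\mathcal C_L$, and $\varphi^j\in\mathcal C_{kL}$ for $0\le j\le k$.

By (2.10), $\varphi(g)\le1+K(g)-K(f)+\varepsilon/8$. Multiply this by $\varphi^j$ and apply (3.4), to get

$$\mathbb E\varphi^{j+1}\le(1+3\varepsilon/8)\,\mathbb E\varphi^j\qquad(0\le j<k).$$

It follows that

$$\mathbb E\left(\frac{\varphi}{1+7\varepsilon/8}\right)^k\le\left(\frac{1+3\varepsilon/8}{1+7\varepsilon/8}\right)^k\le(1-\varepsilon/4)^k\le e^{-k\varepsilon/4}.\tag{3.6}$$

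If $K(g)>K(f)+\varepsilon$, then (2.10) gives $\varphi(g)>1+7\varepsilon/8$. Markov's inequality completes the proof. ∎

Deriving tail bounds from bounds on conjunctions is a familiar technique; see [16]. It applies here because conditioning $\mu_f$ on a cylinder amounts to changing the policy at a few states.

The next statement answers Question 1.1. It is a quantitative finite-state counterpart of the sufficiency of simple policies in atomless models [12].

**COROLLARY 3.3.** *Let $D_1,\dots,D_m$ satisfy Hypothesis 2.2, and put $k=\lceil4\varepsilon^{-1}\log4m\rceil$. Suppose that every state at which $f$ randomizes has stationary probability at most $\varepsilon/[4(1+H)kL(\varepsilon)]$. Then, with $\mu_f$-probability at least $1/2$, we have $|K_i(g)-K_i(f)|\le\varepsilon$ for all $i$.*

*Proof.* Apply Theorem 3.2 to the $2m$ costs $D_i$ and $1-D_i$. ∎

## IV. THE NEARLY OPTIMAL SIMPLE POLICY

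It is convenient to treat the reward as one more constraint. Let $D_1,\dots,D_m$ satisfy Hypothesis 2.2, and let $D_0$ be an *arbitrary* cost. Call a simple policy *feasible* if $K_i(g)\le\alpha_i$ for $i=0,\dots,m$. Call it *$\varepsilon$-feasible* if

$$K_0(g)\le\alpha_0,\qquad K_i(g)\le\alpha_i+\varepsilon\quad(i=1,\dots,m).\tag{4.1}$$

For a given $g$, condition (4.1) can be checked in polynomial time by solving (2.1).

We shall enumerate a few important decisions and round the rest, as is done for knapsack and related problems [15, 7]. The difficulty is that the importance of a state depends on the policy. Once the actions at some frequently visited states are fixed, a randomized solution may move its traffic to other states and randomize there. We use a minimax problem to find states that the unknown feasible policy itself visits often.

Fix the parameters

$$\delta=\frac{\varepsilon}{16(1+H)},\qquad k=\left\lceil\frac8\varepsilon\log\frac{2m}\delta\right\rceil,\qquad n=kL(\varepsilon/2),\qquad d=\left\lceil\frac{4n}\delta\right\rceil.\tag{4.2}$$

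None of them depends on the number of states.

A *partial policy* is a map $p:B\to A$ with $B\subseteq S$. Let $\mathcal X(p)$ be the polytope of probability distributions $z$ on $S\times A$ such that

$$\sum_az(y,a)=\sum_{x,a}z(x,a)P_{xy}(a)\qquad(y\in S)\tag{4.3}$$

and $z(x,a)=0$ whenever $x\in B$ and $a\ne p(x)$. Write $z(x)=\sum_az(x,a)$ and $z\cdot D=\sum_{x,a}z(x,a)D(x,a)$.

Each $z\in\mathcal X(p)$ defines a stationary policy $f$ that agrees with $p$ on $B$. Namely, $f(a\mid x)=z(x,a)/z(x)$ when $z(x)>0$, and at the other states $f$ uses any one action consistent with $p$. By (4.3), $\pi_f(x)=z(x)$, so that $K_i(f)=z\cdot D_i$. Conversely, the stationary state-action distribution of any simple policy extending $p$ belongs to $\mathcal X(p)$.

Let

$$\mathcal Y(p)=\{z\in\mathcal X(p):z\cdot D_i\le\alpha_i,\ i=0,\dots,m\},$$

$$\mathcal W(p)=\Big\{w\in[0,1]^S:w=0\text{ on }B,\ \sum_xw(x)\le n\Big\}.$$

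When $\mathcal Y(p)$ is non-empty, put

$$v(p)=\min_{z\in\mathcal Y(p)}\max_{w\in\mathcal W(p)}\sum_xw(x)z(x)=\max_{w\in\mathcal W(p)}\min_{z\in\mathcal Y(p)}\sum_xw(x)z(x).\tag{4.4}$$

The equality is linear programming duality. Dualizing either inner problem gives a linear program of polynomial size, so $v(p)$, an optimal $z$, and an optimal $w$ can be computed in polynomial time. The inner maximum on the left is the largest mass that $z$ gives to at most $n$ states outside $B$.

When $v(p)$ is small, freezing succeeds.

**LEMMA 4.1.** *Suppose that $\mathcal Y(p)$ is non-empty and $v(p)\le\delta$. Then one can compute in polynomial time a stationary policy $f$ such that a sample from $\mu_f$ is $\varepsilon$-feasible with probability at least $\delta/2$.*

*Proof.* Let $z$ attain the outer minimum in (4.4). Let $z'$ minimize $z'\cdot D_0$ over $\mathcal X(p)$, and call this minimum $\alpha_*$; note that $\alpha_*\le\alpha_0$. Let $f$ be the policy defined by $(1-\delta)z+\delta z'$. It does not randomize on $B$, and hence

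$$\kappa_n(f)\le2\delta,\qquad K_i(f)\le\alpha_i+\delta\quad(i=1,\dots,m).$$

Since $2\delta(1+H)=\varepsilon/8$, Theorem 3.2 applies with $\varepsilon/2$ in place of $\varepsilon$. Also $\delta+\varepsilon/2\le\varepsilon$. Therefore

$$\mu_f\{K_i(g)>\alpha_i+\varepsilon\text{ for some }i\ge1\}\le me^{-k\varepsilon/8}\le\delta/2.\tag{4.5}$$

Every $g$ in the support of $\mu_f$ extends $p$, and so satisfies $K_0(g)\ge\alpha_*$. By (2.3),

$$\sum_g\mu_f(g)\,[K_0(g)-\alpha_*]=K_0(f)-\alpha_*\le(1-\delta)(\alpha_0-\alpha_*).\tag{4.6}$$

If $\alpha_0=\alpha_*$, this shows that $K_0(g)=\alpha_0$ with probability one. Otherwise Markov's inequality gives $\mu_f\{K_0(g)>\alpha_0\}\le1-\delta$. In either case, (4.1) fails with probability at most $1-\delta/2$. ∎

When $v(p)$ is large, the optimal $w$ shows where to branch. The algorithm applies the following procedure to the empty partial policy, using fresh random choices at every step.

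1. If $\mathcal Y(p)$ is empty, abandon this branch.
2. If $v(p)\le\delta$, form the policy $f$ of Lemma 4.1 and draw $\lceil4/\delta\rceil$ samples from $\mu_f$. Record those that satisfy (4.1), and end this branch.
3. If $v(p)>\delta$ and $|B|=d$, abandon this branch.
4. Otherwise, let $w$ attain the outer maximum in (4.4). Draw *one* state $x$ with probability proportional to $w(x)$. For each $a\in A$, apply the procedure to the extension of $p$ that assigns $a$ to $x$.

At the end, the algorithm returns a recorded policy if there is one.

**THEOREM 4.2.** *Assume Hypothesis 2.1, and let $D_1,\dots,D_m$ satisfy Hypothesis 2.2. Any policy returned by the algorithm is simple and $\varepsilon$-feasible. If a feasible simple policy exists, a policy is returned with probability at least $1/2$. The running time is $|A|^{O(d)}\cdot\mathrm{poly}$, where*

$$d=O\!\left(\frac{H^2}{\varepsilon^3}\log\frac{2mH}\varepsilon\right).\tag{4.7}$$

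*Under Hypothesis 2.3,*

$$d=O\!\left(\frac{\tau^2}{\varepsilon^2}\,\log\frac2\varepsilon\,\log\frac{2m\tau}\varepsilon\right).\tag{4.8}$$

*All implied constants are absolute.*

*Proof.* The first assertion holds because samples are checked. The search tree has at most $2|A|^d$ nodes. Each node requires a bounded number of linear programs and at most $d$ samples. The estimates for $d$ follow from (4.2), (2.8), and (2.9).

Let $g^*$ be feasible, and follow the unique branch whose partial policies agree with $g^*$. At each of its nodes, $\mathcal Y(p)$ contains the state-action distribution of $g^*$. Thus Step 1 never ends this branch. Whenever Step 4 is executed on it, (4.4) gives

$$\sum_xw(x)\pi_{g^*}(x)\ge v(p)>\delta.$$

Since $\sum_xw(x)\le n$, the state $x$ drawn in that step satisfies

$$E[\pi_{g^*}(x)\mid\text{previous draws}]\ge\delta/n.\tag{4.9}$$

Let $J\le d$ be the number of executions of Step 4 on this branch. The states drawn are distinct, because $w$ vanishes on $B$. Their $\pi_{g^*}$-masses therefore sum to at most one. Whether a $j$th draw takes place is determined by the earlier draws, so (4.9) yields $(\delta/n)EJ\le1$. Consequently,

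$$P(J=d)\le\frac n{\delta d}\le\frac14.$$

If $J<d$, the branch ends in Step 2. By Lemma 4.1, all the samples there fail with probability at most $(1-\delta/2)^{4/\delta}\le e^{-2}<1/4$. The total probability of failure is at most $1/2$. ∎

Repeating the algorithm $j$ times reduces the probability of failure to $2^{-j}$. We can now answer Questions 1.2 and 1.3, by choosing which criterion plays the role of $D_0$.

**COROLLARY 4.3.** *In problem (1.2), assume Hypothesis 2.1, let the costs satisfy Hypothesis 2.2, and suppose some simple policy meets the constraints. The reward may be arbitrary. In time $|A|^{O(d)}\cdot\mathrm{poly}$, and with probability at least $1/2$, one can find a simple policy $g$ with*

$$R(g)\ge R^*,\qquad K_i(g)\le\alpha_i+\varepsilon\quad(i=1,\dots,m).$$

*For fixed $H$ and $\varepsilon$, this time is polynomial if either $|A|$ or $m$ is bounded.*

*Proof.* By Cramer's rule, the numbers $R(g)$ are rationals of polynomial length. We can therefore compute $\eta\ge2^{-\mathrm{poly}}$ such that distinct values of $R$ on $\mathbf G$ differ by at least $\eta$.

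Apply Theorem 4.2 with $D_0=-C$ and $\alpha_0=-r$, first for $r=\min C$. Then bisect the interval $[\min C,\,1+\max C]$. Raise its lower end to the midpoint $r$ when a policy is returned, and otherwise lower its upper end. Stop when its length is less than $\eta$.

There are polynomially many calls. By repeating each, we ensure that with probability at least $1/2$ no call with $r\le R^*$ fails. In that event the upper end always exceeds $R^*$. The last policy returned then has $R(g)>R^*-\eta$, and hence $R(g)\ge R^*$.

For fixed $H$ and $\varepsilon$ we have $d=O(\log2m)$, which gives the last assertion. ∎

**COROLLARY 4.4.** *In problem (1.2) with one constraint $K(g)\le\alpha$, assume Hypothesis 2.1, let the reward satisfy Hypothesis 2.2, and suppose some simple policy meets the constraint. The cost may be arbitrary. In time $|A|^{O(d)}\cdot\mathrm{poly}$ with $m=1$, and with probability at least $1/2$, one can find a simple policy $g$ with*

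$$K(g)\le\alpha,\qquad R(g)\ge R^*-\varepsilon.$$

*Proof.* Take $D_0=D$, $\alpha_0=\alpha$, and $D_1=1-C$. Apply Theorem 4.2 with accuracy $\varepsilon/2$ for each $\alpha_1=j\varepsilon/2$, $0\le j\le\lceil2/\varepsilon\rceil$, and keep the returned policy of largest reward. One of these values of $\alpha_1$ lies in $[1-R^*,\,1-R^*+\varepsilon/2]$. The corresponding call succeeds with probability at least $1/2$. ∎

By Remark 2.4, both corollaries apply to normalized discounted problems, and to deterministic Markov policies over a finite horizon. In these two settings no assumption on the transition law is needed.

*Remark 4.5.* The algorithm can be made deterministic, with running time $(|S||A|)^{O(d)}\cdot\mathrm{poly}$. This is polynomial for fixed $m$, $H$, and $\varepsilon$.

In Step 4, try every state outside $B$. By (4.9), one of them has $\pi_{g^*}$-mass at least $\delta/n$, so some branch reaches Step 2. There, let $\varphi_i$ be the function (3.5) for $D_i$ and accuracy $\varepsilon/2$, and put

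$$\Psi(g)=\frac{K_0(g)-\alpha_*}{\alpha_0-\alpha_*}+\sum_{i=1}^m\left(\frac{\varphi_i(g)}{1+7\varepsilon/16}\right)^k,$$

omitting the first term if $\alpha_0=\alpha_*$. By (3.6) and (4.6), the mean of $\Psi$ under $\mu_f$ is less than one. On the support of $\mu_f$ all its terms are non-negative, and $\Psi(g)<1$ implies (4.1).

Each $\varphi_i^k$ is an explicit combination of at most $(|S||A|)^n$ cylinder indicators. Conditional means of $\Psi$ can therefore be computed from (2.3), (2.4), and (2.6). Choose $g(0),g(1),\dots$ in succession, each with positive conditional probability, so that the conditional mean never increases.

## V. OTHER HYPOTHESES AND STRONGER DEMANDS

We turn to Question 1.4. One might hope to meet two constraints exactly, or to make the running time polynomial in $1/\varepsilon$ or in $H$. The next theorem rules out each of these. Its first part is the usual subset-sum obstruction (compare [6]), and is included for completeness. In all three parts the algorithm may be randomized, with success probability at least $1/2$.

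**THEOREM 5.1.** *Unless $\mathrm{NP}=\mathrm{RP}$, none of the following is possible, even with two actions and under Hypothesis 2.3.*

*(a) For $\tau=1$, to find in polynomial time a simple policy that meets two constraints exactly, whenever one exists.*

*(b) For $\tau=1$ and one constraint, to attain the conclusion of Corollary 4.3 or 4.4 in time polynomial in the input length and $1/\varepsilon$.*

*(c) For $\varepsilon=1/10$ and one constraint, to attain the conclusion of Corollary 4.3 or 4.4 in time polynomial in the input length and $H$.*

*Proof.* A proposed policy can be evaluated in polynomial time, so it suffices to give three reductions.

(a) Take an instance $b_0,\dots,b_N$ of Partition [17]. Let the next state be $x$ with probability proportional to $b_x$, whatever the present state and action. Let $A=\{0,1\}$, with costs $a$ and $1-a$. Both averages are at most $1/2$ exactly when $g$ divides the numbers into two sets of equal sum.

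(b) Take a graph $(V,E)$ and an integer $\ell\le|V|$. Deciding whether there is a vertex cover of size $\ell$ is NP-complete [17]. We build a discounted model with $\beta=1/2$, which the construction in Remark 2.4(b) turns into a model with $\tau=1$.

The states are the edges, the vertices, a copy of each vertex, and an absorbing state. The initial law gives weight $1$ to each edge and weight $|E|+1$ to each copy; call the total weight $\Omega$. At an edge, the two actions lead to its two endpoints. A copy leads to its vertex. At a vertex, action $a\in\{0,1\}$ has reward and cost $a$, and leads to the absorbing state. All other rewards and costs are zero.

Let $U$ be the set of vertices at which $g$ takes action $1$, and let $j\le|E|$ be the number of edges that $g$ directs into $U$. Then

$$R(g)=K(g)=\frac{(|E|+1)|U|+j}{4\Omega}.$$

This equals $\alpha=[(|E|+1)\ell+|E|]/(4\Omega)$ exactly when $|U|=\ell$ and $j=|E|$. Such a $g$ exists exactly when there is a vertex cover of size $\ell$. In that case $R^*=\alpha$, and either conclusion with $\varepsilon=1/(5\Omega)$ forces $K(g)=\alpha$.

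(c) Take a directed graph with four distinct vertices $s_1,s_2,t_1,t_2$. Deciding whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ is NP-complete [14]. After replacing the outgoing edges of each vertex by a binary tree, we may assume that out-degrees are at most two. Let $q$ be the number of vertices.

The states are the vertices, and an action selects an outgoing edge. Make $t_1$, $t_2$, and all vertices without outgoing edges absorbing. Start at $s_1$ with probability $1/3$ and at $s_2$ with probability $2/3$. Use the discount factor $\beta=1-1/(20q)$, so that $H=40q$ and $\beta^q\ge19/20$. The reward is $1$ at $t_1$ and $0$ elsewhere. The cost is $0$ at $t_2$ and $1$ elsewhere. Set $\alpha=22/60$.

If the paths exist, then $R^*\ge19/60$. Either conclusion then gives a simple policy with $R(g)>0$ and $K(g)<2/3$. For any such policy, the second inequality forces the trajectory from $s_2$ to reach $t_2$. The first then forces the trajectory from $s_1$ to reach $t_1$. These trajectories are disjoint, since under a simple policy they would coincide after meeting. ∎

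Part (b) separates simple policies from history-dependent deterministic ones, for which a fully polynomial scheme exists in the finite-horizon problem with one constraint [21].

It remains to examine the exponent $\varepsilon^{-2}\log m$ in (4.8). For this we use the randomized gap exponential time hypothesis [9, 20], in its bounded-occurrence form.

**HYPOTHESIS 5.2.** *There are constants $c_0,\gamma,\Delta>0$ with the following property. Consider 3-CNF formulas with $M$ clauses, in which each variable occurs at most $\Delta$ times. No bounded-error randomized algorithm running in time $O(2^{c_0M})$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\gamma M$ clauses.*

**THEOREM 5.3.** *Under Hypothesis 5.2, there are constants $c,\varepsilon_0>0$ such that, for every fixed $\varepsilon\le\varepsilon_0$, no algorithm with the output guarantee of Theorem 4.2 runs in time*

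$$|A|^{c\,\varepsilon^{-2}\log m}\cdot\mathrm{poly}.$$

*This holds even when $D_0=0$ and the successive states are independent and uniform, so that $\tau=1$.*

*Proof.* We use blocks of size about $\sqrt M$, in the spirit of [1]. Put $\rho=\gamma/(48\Delta)$ and $\varepsilon_0=\rho/2$. Given a formula with $M$ large, let $b=\lceil\sqrt M\rceil$, and divide the clauses into $b$ blocks of at most $b$ clauses each.

The states are the blocks, and the next state is always uniform. An action at a block is an assignment to its variables that satisfies its clauses. If some block has no such assignment, the formula is unsatisfiable. Otherwise, by repeating actions, we arrange that $|A|=8^b$.

For each variable, list the blocks containing it, and join consecutive blocks in the list by a *link*. For a simple policy $g$ and a link $l$, let $u_l(g)\in\{-1,0,1\}$ be the value given to the variable at the first end, minus its value at the second end. Each block meets at most $6b$ links. Greedy coloring therefore divides the links into $12b$ matchings.

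Given a matching and signs $\sigma_l=\pm1$ on its links, define a cost as follows. At an unmatched block it is $1/2$. At the first end of $l$ it is $1/2+\sigma_l(y-1/2)$, and at the second end it is $1/2-\sigma_l(y-1/2)$. Here $y\in\{0,1\}$ is the value that the action gives to the variable of $l$. This cost lies in $[0,1]$, and its average is

$$K(g)=\frac12+\frac1b\sum_l\sigma_lu_l(g).\tag{5.1}$$

For each matching, draw $\lceil2b(b+1)e^{4\varepsilon^2b/\rho}\rceil$ independent uniform sign vectors. Impose the limit $1/2$ on each of the resulting costs, and take $D_0=0$ and $\alpha_0=0$. For large $b$, the number $m$ of constraints satisfies

$$\log m\le5\varepsilon^2b/\rho.\tag{5.2}$$

A satisfying assignment gives a policy with every $u_l=0$, and this policy is feasible.

Suppose instead that every assignment violates at least $\gamma M$ clauses. Given $g$, assign to each variable its value in the first block containing it. Every violated clause contains a variable having a link with $u_l(g)\ne0$. There are thus at least $\gamma M/\Delta$ such links. Since $b^2\le4M$, some matching contains at least $\rho b$ of them.

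Now fix a matching, and a vector $u$ on its links with entries in $\{-1,0,1\}$. Suppose that $u$ has $j$ non-zero entries, where $\rho b\le j\le b$. For large $b$, there is an integer $s$ of the same parity as $j$ with $\varepsilon b<s\le2\varepsilon b\le j$. The standard entropy bound for binomial coefficients shows that uniform signs satisfy

$$P\Big(\sum_l\sigma_lu_l=s\Big)=2^{-j}\binom j{(j+s)/2}\ge\frac{e^{-s^2/j}}{j+1}\ge\frac{e^{-4\varepsilon^2b/\rho}}{b+1}.$$

Hence the probability that none of the sign vectors drawn for this matching has $\sum_l\sigma_lu_l>\varepsilon b$ is at most $e^{-2b}$. There are at most $12b\,3^b$ choices of the matching and of $u$. With probability tending to one, therefore, every simple policy exceeds some limit by more than $\varepsilon$, by (5.1).

Two runs of the supposed algorithm thus distinguish the two kinds of formula with bounded error. The model has size $2^{O(b)}$. By (5.2), the total time is at most

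$$8^{5cb^2/\rho}\,2^{O(b)}\le2^{60cM/\rho+O(\sqrt M)}.$$

For $c=c_0\rho/120$, this contradicts Hypothesis 5.2. ∎

For bounded mixing time and $m\ge1/\varepsilon$, the exponents in (4.8) and Theorem 5.3 differ by a factor $O(\log(2/\varepsilon))$. We have not determined the best dependence on $H$, nor the best dependence on $\varepsilon$ for a single constraint. Theorem 5.1 shows only that the running time cannot be polynomial in either $H$ or $1/\varepsilon$, unless $\mathrm{NP}=\mathrm{RP}$.
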